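Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Lost-Sales Problems with Noncrossing Lead Times: Convexity in Delivery Dates and the Advantage of a Constant Lead Time

We study a periodically reviewed stocking point with lost sales, linear costs, and i.i.d. demands of finite mean. Lead times are random and exogenous, and orders arrive in sequence. Suppose that, given what is known when an order is placed, its lead time has a fixed integer mean $m$ and a uniformly bounded second moment. Kaplan's model with an integer mean is an example. We prove that replacing the lead times by the constant $m$ cannot increase the long-run average cost of any base-stock policy. Nor can it increase the optimal long-run average cost over all policies. The proof rests on a convexity property of the constant-lead-time system: its discounted cost extends to a convex function of the discount factors attached to the delivery dates of outstanding orders. The comparison does not extend to pairs of random lead times. We exhibit Kaplan lead times with a common mean for which the optimal cost strictly falls as the lead time becomes more variable.

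*Subject classifications:* inventory/production: lost sales; stochastic lead times; stochastic comparison; convexity.

## 1. Introduction

A firm that loses unmet demand can buy from either of two suppliers. The first delivers every order after exactly $m$ periods. The second delivers orders in sequence, after random lead times that average $m$ periods. Can the second supplier ever be the cheaper one to work with?

The question arises in the model of Janakiraman and Roundy (2004). They prove that, with the lead times of Kaplan (1970), the expected cost of a base-stock policy is convex in the base-stock level. Convexity in quantities does not decide the question. Averaging the supply over the lead times gives deliveries that react to demand in fewer than $m$ periods, which the first supplier cannot provide. Moreover, an early delivery brings information as well as stock, and an optimal policy can use it. We therefore look for convexity in time.

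Demands are i.i.d. and costs are linear throughout. We first take the constant-lead-time system and give its outstanding orders arbitrary nondecreasing delivery dates $r_1,r_2,\ldots$. With discount factor $\alpha$, its cost extends to a convex function of $(\alpha^{r_1},\alpha^{r_2},\ldots)$. This holds both under optimal ordering and under base-stock ordering (Theorem 4).

We then evaluate this function along the path of the random system, at the current forecasts of these discount factors. The forecasts are martingales, so Jensen's inequality compares the discounted costs of the two systems (Theorem 6). Letting $\alpha$ tend to one gives our main results. Let the lead times be exogenous and noncrossing, with integer conditional mean $m$ and uniformly bounded conditional second moments. Then the constant lead time $m$ gives an optimal average cost that is no larger (Theorem 8). It also gives an average cost that is no larger at every base-stock level (Theorem 9). The firm may receive any tracking information that is consistent with these assumptions.

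It is tempting to conclude that more variability always costs more, as it does with backorders. This is false. We solve a family of Kaplan models exactly and find that the optimal cost strictly decreases in the lead-time variance over an interval. Further examples show that Theorem 8 fails if orders may cross, or if only the unconditional mean is fixed.

## 2. Motivation and Literature Survey

With backorders, Kaplan (1970) and Ehrhardt (1984) reduced the problem with noncrossing lead times to one in the inventory position alone. In a continuous-time backorder model, Song (1994) proved that a more variable lead time gives a higher optimal average cost. Song et al. (2010) studied the effect of lead-time variability on $(r,q)$ policies. In these models the lead time acts through the distribution of lead-time demand.

With lost sales, the optimal order depends on the whole pipeline (Karlin and Scarf 1958, Morton 1969). Zipkin (2008) showed that the optimal cost is $L^\natural$-convex in partial sums of the pipeline quantities, and that more variable demand raises the cost. For random noncrossing lead times, Nahmias (1979) proposed heuristics, and Johansen (2005) analyzed base-stock policies with Poisson demand and Erlangian lead times. We have not found a comparison of random and constant lead times for general demand distributions under lost sales, either for optimal policies or for base-stock policies.

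Crossing orders lead to different phenomena. Stolyar and Wang (2022) show that their randomness can be exploited in backorder systems. Wang (2026) reviews recent work on that case.

Our method draws on several known ideas. A submodular function that is linear along the diagonal has a convex extension; this is $L$-convexity (Murota 2003), which builds on Lovász (1983). Begen and Queyranne (2011) proved $L$-convexity of expected cost in the dates of an appointment schedule, and Hajek (1985) used the related notion of multimodularity to prove the optimality of regular arrival patterns in a queue. Lemma 3 below is a discounted version of the extension theorem. Accounting for costs unit by unit is also familiar (see Levi et al. 2008). What we add is that convexity in dates holds when future orders are chosen adaptively, and that it can be combined with martingale forecasts of those dates.

## 3. Problem Definition

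Periods are indexed by $n=0,1,\ldots$. The demands $D_n$ are i.i.d. and nonnegative, with mean $\mu\in(0,\infty)$. The order $q_n\ge 0$ of period $n$ has a nonnegative integer lead time $L(n)$ and arrives in period $R_n=n+L(n)$. Period $n$ proceeds as follows.

1. The order $q_n$ is placed.
2. Deliveries raise the stock on hand to $x_n=i_{n-1}+\sum_{k:R_k=n}q_k$.
3. The amount $y_n=\min(x_n,D_n)$ is sold, $l_n=D_n-y_n$ is lost, and $i_n=x_n-y_n$ is left over.

Information about supply is described by a filtration $\mathcal H_{-1}\subseteq\mathcal H_0\subseteq\cdots$. Here $\mathcal H_n$ is what is known after the deliveries of period $n$. It contains the events $\{R_k\le n\}$ and may contain more, such as tracking reports. Supply is *exogenous*: the lead times and this filtration are jointly independent of the demands and do not depend on the orders.

A *policy* chooses $q_n$ measurably with respect to
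$$\mathcal F_n=\mathcal H_{n-1}\vee\sigma(D_0,\ldots,D_{n-1}).$$
Independent randomization is allowed and is included in $\mathcal H_{-1}$.

**Assumption 1.** *Orders arrive in sequence: $R_0\le R_1\le\cdots$.*

Each unit left over at the end of a period costs $h>0$, and each lost sale costs $p>0$. For a system that starts empty and for $0<\alpha<1$, the optimal discounted and average costs are
$$V_\alpha=\inf E\sum_{n\ge0}\alpha^n(hi_n+pl_n),\qquad C=\inf\limsup_{N\to\infty}\frac1N E\sum_{n<N}(hi_n+pl_n),\tag{3.1}$$
where the infima are over all policies. Fix an integer $m\ge0$. The *constant system* has $L(n)=m$ for all $n$, and its optimal costs are denoted by $V_\alpha^m$ and $C^m$.

The *base-stock policy with level $S$* starts from $i_{-1}=S$ with nothing on order, and sets $q_0=0$ and $q_{n+1}=y_n$. Its inventory position at the end of period $n$ is $\pi_n=S-y_n$.

## 4. Analytical Results

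The discount factor $\alpha\in(0,1)$ is fixed in this section. In §4.1 we prove convexity in delivery dates for the constant system. In §4.2 we use it to bound the cost of the random system.

Because $l_n=D_n-y_n$, the expected discounted cost equals $p\mu/(1-\alpha)$ minus the expected discounted *profit* $E\sum_n\alpha^n(py_n-hi_n)$. We work with profits, so convexity of cost appears as concavity of profit. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum, and $\mathbf 1$ is a vector of ones.

### 4.1. Convexity in Delivery Dates

Extend the demands to an i.i.d. sequence indexed by all integers. A *supply curve* is a nondecreasing sequence $A=(A_t)_{t\in\mathbb Z}$ that vanishes for all sufficiently small $t$. The number $A_t$ is the cumulative quantity received by period $t$. Cumulative sales vanish before the first delivery and satisfy $Y_t=\min(Y_{t-1}+D_t,A_t)$. Hence
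$$Y_t(A)=\min_{j\le t}\,(A_j+D_{j+1}+\cdots+D_t).\tag{4.2}$$
The profit of the curve is
$$J(A)=\sum_t\alpha^t\big[p(Y_t-Y_{t-1})-h(A_t-Y_t)\big]=\sum_t\alpha^t\big[(h+p(1-\alpha))Y_t-hA_t\big].\tag{4.3}$$
Since $\sum_{t\ge0}\alpha^tD_t<\infty$ almost surely, $J(A)$ is well defined in $[-\infty,\infty)$.

We also regard the supply as a continuum of units $u>0$, sold in order of arrival. Unit $u$ arrives in the first period $a$ with $A_a\ge u$ and is sold in the first period $\tau$ with $Y_\tau\ge u$. It earns $p\alpha^\tau-h\sum_{a\le t<\tau}\alpha^t$, which is decreasing in $\tau$. The integral of these earnings over the units supplied is $J(A)$.

**Lemma 1.** *Along almost every demand path, the following hold for all supply curves $A$ and $A'$.*

(a) *$Y$ is nondecreasing in $A$, and $\sup_t|Y_t(A)-Y_t(A')|\le\sup_t|A_t-A_t'|$.*

(b) *$J(A\wedge A')+J(A\vee A')\ge J(A)+J(A')$.*

(c) *Deleting a measurable set of units does not postpone the sale of the remaining units.*

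**Proof.** Part (a) follows from (4.2). So do the relations $Y(A\wedge A')=Y(A)\wedge Y(A')$ and $Y(A\vee A')\ge Y(A)\vee Y(A')$. Substituting them in the last expression of (4.3) gives (b).

For (c), let $\varphi(u)$ be the measure of the retained units in $(0,u]$. The new curve is $\varphi(A_t)$, and a retained unit $u$ is renumbered $\varphi(u)$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$\varphi(Y_t(A))\le\min\big(\varphi(Y_{t-1}(A))+D_t,\ \varphi(A_t)\big).$$
By induction, $Y_t(\varphi(A))\ge\varphi(Y_t(A))$. □

A *schedule* $(b,r)$ consists of lot sizes $b=(b_1,\ldots,b_k)\ge0$, where $k\ge1$, and integer dates $r_1\le\cdots\le r_{k+1}$. Lot $j$ becomes available in period $r_j$. The extra date $r_{k+1}$ is the first period in which further orders may arrive. The committed supply is
$$G_t=\sum_{j\le k}b_j1\{r_j\le t\}.$$
We attach two values to a schedule.

*Optimal ordering.* Let $\mathcal A(b,r)$ be the set of random supply curves $A$ such that

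- $A_t=G_t$ for $t<r_{k+1}$;
- $A_t\ge b_1+\cdots+b_k$ for $t\ge r_{k+1}$;
- $A_t$ is a measurable function of $(D_j:j<t-m)$.

The last condition expresses the lead time $m$. Put
$$W^*(b,r)=\sup_{A\in\mathcal A(b,r)}EJ(A).$$

*Base-stock ordering.* This value is used only when $b_1+\cdots+b_k\le S$. Let $\bar G_t=G_t$ for $t<r_{k+1}$, and $\bar G_t=\infty$ otherwise. Define cumulative sales by $Y_t=0$ for $t<r_1$ and
$$Y_t=\min\big(Y_{t-1}+D_t,\ S+Y_{t-m-1},\ \bar G_t\big).\tag{4.4}$$
Put
$$W^S(b,r)=pE\sum_t\alpha^t(Y_t-Y_{t-1})=p(1-\alpha)E\sum_t\alpha^tY_t.$$

We treat the two cases together. The triple $(W,g,\bar x)$ consists of a value function, a one-period profit $g(y,i)$, and an initial stock. It stands for either
$$(W^*,\ py-hi,\ 0)\qquad\text{or}\qquad(W^S,\ py,\ S).$$

The constant system corresponds to the schedule $(\bar x,(0,m))$. In the first case, demands with negative indices serve only as randomization, so
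$$W^*(0,(0,m))=\frac{p\mu}{1-\alpha}-V^m_\alpha.$$
In the second case, $W^S(S,(0,m))$ is $p$ times the expected discounted sales of the base-stock policy in the constant system.

Sales never exceed demand. Also, $W^S\ge0$, and ordering nothing is feasible for $W^*$. Therefore, in both cases,
$$-\frac{h}{1-\alpha}\sum_{j\le k}b_j\alpha^{r_j}\ \le\ W(b,r)\ \le\ \frac{p\mu\,\alpha^{r_1}}{1-\alpha}.\tag{4.5}$$
Both functions are continuous in $b$: $W^*$ by Lemma 1(a) and (4.3), and $W^S$ by dominated convergence.

**Lemma 2.** *In both cases, $W$ has the following properties.*

(a) *$W(b,r+\mathbf 1)=\alpha W(b,r)$, and*
$$W(b,r\wedge r')+W(b,r\vee r')\ge W(b,r)+W(b,r').$$

(b) *Committing to one more lot does not raise the value. That is, $W(b,r)\ge W((b,q),(r,s'))$ for $q\ge0$ and $s'\ge r_{k+1}$.*

(c) *Suppose $r_1=\cdots=r_j=n<r_{j+1}$, where $1\le j\le k$. Put $x=b_1+\cdots+b_j$, $y=\min(x,D_n)$, $i=x-y$, and*
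$$b'=(i,b_{j+1},\ldots,b_k),\qquad r'=(n+1,r_{j+1},\ldots,r_{k+1}).$$
*Then*
$$W(b,r)\ge E\big[\alpha^ng(y,i)+W(b',r')\big]-p\mu\,\alpha^n\,1\{r_{k+1}\le n+m\}.$$

**Proof.** (a) The identity holds because the law of the demands is invariant under shifts.

For the inequality, let $\nu_t(r)$ be the number of coordinates of $r$ that are at most $t$. Then
$$\nu_t(r\wedge r')=\nu_t(r)\vee\nu_t(r'),\qquad \nu_t(r\vee r')=\nu_t(r)\wedge\nu_t(r').$$
Let $I_j=\{b_1+\cdots+b_j\}$ for $0\le j\le k$, and let $I_{k+1}=[b_1+\cdots+b_k,\infty)$. The first two conditions defining $\mathcal A(b,r)$ say that $A_t\in I_{\nu_t(r)}$. When $j<j'$, no element of $I_j$ exceeds an element of $I_{j'}$. Maxima and minima also preserve the third condition. Hence, if $A\in\mathcal A(b,r)$ and $A'\in\mathcal A(b,r')$, then
$$A\vee A'\in\mathcal A(b,r\wedge r'),\qquad A\wedge A'\in\mathcal A(b,r\vee r').$$
Lemma 1(b) now proves the inequality for $W^*$.

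For $W^S$, the same counting gives $\bar G(r\vee r')=\bar G(r)\wedge\bar G(r')$ and $\bar G(r\wedge r')=\bar G(r)\vee\bar G(r')$. Induction in (4.4) shows that $Y$ is nondecreasing in $\bar G$ and preserves minima. Thus $Y(r\vee r')+Y(r\wedge r')\ge Y(r)+Y(r')$, which suffices.

(b) The extra commitment shrinks $\mathcal A$ and lowers $\bar G$.

(c) Write $s=r_{k+1}$. Consider $W^S$ first. Let $Y$ and $Y'$ solve (4.4) for $(b,r)$ and $(b',r')$. Then $Y_n=y$, $Y_n'=0$, and $\bar G'_t=\bar G_t-y$ for $t>n$.

If $s>n+m$, then $Y_t=y+Y_t'$ for all $t\ge n$, by induction. Indeed, for $n<t\le n+m$, the middle term of (4.4) is redundant in both recursions, because $\bar G_t'\le\bar G_t\le S$. For $t>n+m$, each of the three terms differs by $y$ between the two recursions. So (c) holds with equality.

If $s\le n+m$, we use $Y'\le Y$. It gives $W^S(b,r)\ge EW^S(b',r')$, and (c) follows from $Ey\le\mu$.

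Now consider $W^*$. A curve in $\mathcal A(b',r')$ is the committed supply $G'$ plus a *plan* $O$. A plan is a random supply curve that vanishes before $s$, with $O_t$ a function of $(D_j:j<t-m)$. The same plans are available for $(b,r)$. Committed units are sold first, so their earnings do not depend on the plan. For a fixed leftover $i\in[0,x]$, we can therefore write
$$W^*(b',r')=J_0(i)+\sup_O J_1(i,O),$$
where $J_0$ and $J_1$ are the expected earnings of the committed units and of the planned units.

For fixed $i$, demands up to period $n$ affect these earnings only through the plan. By Fubini's theorem, they can be frozen at favorable values. We may thus restrict the supremum to plans that ignore them. If such a plan $O$ is used with the schedule $(b,r)$, the expected profit given $D_n$ is
$$\alpha^ng(y,i)+J_0(i)+J_1(i,O).\tag{4.6}$$

Suppose $s>n+m$. Then the choice of plan may depend on $D_n$, because $n<t-m$ for all $t\ge s$. By Lemma 1(a), $J_0(i)+J_1(i,O)$ is Lipschitz in $i$, uniformly over plans of finite value. Partition $[0,x]$ into finitely many short intervals, choose a nearly optimal plan for each, and use the plan of the interval that contains $i$. Then (4.6) gives (c).

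Suppose instead that $s\le n+m$. We use one plan $O^\circ$ for all values of $D_n$, chosen within $\varepsilon$ of optimal for leftover $x$. We claim that
$$J_1(i,O^\circ)\ \ge\ J_1(x,O^\circ)\ \ge\ \sup_OJ_1(x,O)-\varepsilon\ \ge\ \sup_OJ_1(i,O)-p\alpha^ny-\varepsilon.\tag{4.7}$$
The first inequality follows from Lemma 1(c).

For the last, compare a plan $O$ at leftover $i$ with the plan $(O-y)^+$ at leftover $x=i+y$. From period $n+1$ on, the two supply curves are $G'+O$ and $G'+\max(O,y)$. The units of $O$ beyond its first $y$ units arrive at the same dates under both curves. By Lemma 1(a), they are sold no later under the second curve. They are exactly the units of the second plan. The other units of $O$ earn at most $p\alpha^ny$ in total. This proves (4.7).

Substitute (4.7) in (4.6), take expectations, and let $\varepsilon\downarrow0$. □

Next we interpolate between integer dates. For $z>0$ and $v>0$, let
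$$\langle z\rangle_v=\min\{t\in\mathbb Z:v\alpha^t\le z\}.$$
Let $U$ be uniform on $(\alpha,1)$. If $\alpha^{t+1}\le z\le\alpha^t$, then $\langle z\rangle_U\in\{t,t+1\}$ and
$$P(\langle z\rangle_U=t)=\frac{z\alpha^{-t}-\alpha}{1-\alpha}.\tag{4.8}$$
In particular, $E\alpha^{\langle z\rangle_U}=z$ and $\langle\alpha^t\rangle_U=t$. A vector is rounded coordinate by coordinate, with the same $v$ in every coordinate.

**Lemma 3.** *Let $f$ be a real function on the nondecreasing vectors in $\mathbb Z^d$. Suppose that $f(r+\mathbf 1)=\alpha f(r)$ and $f(r\wedge r')+f(r\vee r')\ge f(r)+f(r')$ for all $r,r'$. Then $\hat f(z)=Ef(\langle z\rangle_U)$ is concave on the cone $Z=\{z:z_1\ge\cdots\ge z_d>0\}$.*

**Proof.** We first prove concavity on the intersection of $Z$ with a box $\prod_j[\alpha^{t_j+1},\alpha^{t_j}]$. Let $z$ be a convex combination of two points $z'$ and $z''$ of this set. Let $\Lambda$ be the finite set of nondecreasing vectors with $r_j\in\{t_j,t_j+1\}$. It is closed under $\wedge$ and $\vee$. By (4.8), the corresponding mixture of the laws of $\langle z'\rangle_U$ and $\langle z''\rangle_U$ is a law on $\Lambda$ with the same marginals as $\langle z\rangle_U$.

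Among the laws on $\Lambda$ with these marginals that maximize $Ef$, choose one that maximizes $E(\sum_jr_j)^2$. Suppose it gives positive mass to two incomparable points $r$ and $r'$. Moving equal masses from them to $r\wedge r'$ and $r\vee r'$ preserves the marginals, does not lower $Ef$, and strictly raises $E(\sum_jr_j)^2$. This is a contradiction, so the support is totally ordered.

A law with totally ordered support is determined by its marginals, since its joint distribution function is the minimum of theirs. The law of $\langle z\rangle_U$ has totally ordered support, because $\langle z\rangle_v$ is nondecreasing in $v$. It therefore maximizes $Ef$. Comparing it with the mixture proves concavity on the box.

Next, $\hat f$ is positively homogeneous. Since $\langle z\rangle_{\alpha v}=\langle z\rangle_v-\mathbf 1$, the function $vf(\langle z\rangle_v)$ is unchanged when $v$ is multiplied by $\alpha$. Hence $\int_{\alpha c}^{c}f(\langle z\rangle_v)\,dv$ does not depend on $c>0$. Using $\langle cz\rangle_v=\langle z\rangle_{v/c}$, we obtain
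$$\hat f(cz)=\frac{c}{1-\alpha}\int_{\alpha/c}^{1/c}f(\langle z\rangle_v)\,dv=c\hat f(z).$$

Finally, every $z\in Z$ has a positive multiple none of whose coordinates is an integer power of $\alpha$. This multiple lies in the interior of a box. By homogeneity, $\hat f$ is concave on a neighborhood of $z$ relative to $Z$. A locally concave function on a convex set is concave. □

Define $\hat W(b,z)=EW(b,\langle z\rangle_U)$, where the expectation is over $U$ only. Lemmas 2(a) and 3 give the structural result.

**Theorem 4.** *Let demands be i.i.d., and let future orders have the constant lead time $m$. Under optimal ordering and under base-stock ordering, $\hat W(b,\cdot)$ is concave on $\{z_1\ge\cdots\ge z_{k+1}>0\}$, and*
$$\hat W\big(b,(\alpha^{r_1},\ldots,\alpha^{r_{k+1}})\big)=W(b,r).$$

### 4.2. Stochastic Lead Times

We return to the system of §3. Suppose that, for some $\delta\ge0$,
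$$E\big[\alpha^{L(n)}\mid\mathcal H_{n-1}\big]\le(1+\delta)\,\alpha^m\quad\text{almost surely, for all }n.\tag{4.9}$$
With $\delta=0$, this says that the expected discounted length of each lead time is at least that of $m$ periods. Positive values of $\delta$ will be needed in §5.

**Lemma 5.** *Let Assumption 1 and (4.9) hold. Take any policy of finite expected discounted cost if $W=W^*$, and the base-stock policy with level $S$ if $W=W^S$. Then*
$$E\sum_{n\ge0}\alpha^ng(y_n,i_n)\le W(\bar x,(0,m))+\frac{2p\mu\delta}{(1-\alpha)^2}.$$

**Proof.** Define the forecasts $z_k^n=E[\alpha^{R_k}\mid\mathcal H_n]$. They are positive, and by Assumption 1 they are nonincreasing in $k$.

In period $n$, let $\kappa\le n$ be the smallest $k$ with $R_k\ge n$. It is $\mathcal H_{n-1}$-measurable, and orders $\kappa,\ldots,n-1$ are the ones outstanding at the start of the period. Put
$$\begin{aligned}
\Psi_n&=\hat W\big((i_{n-1},q_\kappa,\ldots,q_{n-1}),\ (\alpha^n,z_\kappa^{n-1},\ldots,z_n^{n-1})\big),\\
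\Psi_n'&=\hat W\big((i_{n-1},q_\kappa,\ldots,q_{n}),\ (\alpha^n,z_\kappa^{n-1},\ldots,z_{n+1}^{n-1})\big),\\
\Psi_n''&=\hat W\big((i_{n-1},q_\kappa,\ldots,q_{n}),\ (\alpha^n,z_\kappa^{n},\ldots,z_{n+1}^{n})\big).
\end{aligned}$$
These describe the system before ordering, after ordering, and after the deliveries. In each line, the last coordinate is the forecast for the next order to be placed. Under the base-stock policy, the lots in each line total at most $S$, as required.

We first check integrability. The quantity received in period $n$ is at most $y_n+i_n$. Finite cost therefore implies $E\sum_kq_k\alpha^{R_k}<\infty$. By (4.5), all three variables are integrable, and
$$E\Psi_N\ge-\frac h{1-\alpha}\Big(\alpha^NEi_{N-1}+E\sum_kq_k\alpha^{R_k}1\{R_k\ge N\}\Big).\tag{4.10}$$
The right side tends to zero as $N\to\infty$.

*Ordering.* Lemma 2(b), applied for each value of $U$, gives $\Psi_n\ge\Psi_n'$.

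*Deliveries and news.* The lots in $\Psi_n'$ are $\mathcal F_n$-measurable. Since supply is exogenous, $E[z_k^n\mid\mathcal F_n]=z_k^{n-1}$. Theorem 4 and Jensen's inequality give
$$\Psi_n'\ge E[\Psi_n''\mid\mathcal F_n].$$

*Demand.* If $R_k=n$, then $z_k^n=\alpha^n$. If $R_k>n$, then $z_k^n\le\alpha^{n+1}$. So, for every value of $U$, the lots in $\Psi_n''$ that receive the date $n$ are exactly those on hand, and they total $x_n$. All other dates are at least $n+1$. The demand $D_n$ is independent of $\mathcal F_n\vee\mathcal H_n$. We may thus apply Lemma 2(c) and average over $U$. The averaged value of the resulting schedules is $\Psi_{n+1}$.

The error term in Lemma 2(c) is present only when $U\alpha^{n+m}\le z_{n+1}^n$. By (4.9), this requires $U\le(1+\delta)\alpha$, which has probability at most $\delta/(1-\alpha)$. Combining the three steps gives
$$E\Psi_n\ge\alpha^nEg(y_n,i_n)+E\Psi_{n+1}-\frac{p\mu\delta\,\alpha^n}{1-\alpha}.$$
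Summing over $n$ and using (4.10), we get
$$E\sum_{n\ge0}\alpha^ng(y_n,i_n)\le E\Psi_0+\frac{p\mu\delta}{(1-\alpha)^2}.$$

It remains to bound $\Psi_0$, which is the average of $W(\bar x,(0,s))$ over $s=\langle z_0^{-1}\rangle_U$. In both cases, $W(\bar x,(0,s))$ is nonincreasing in $s$ and lies in $[0,p\mu/(1-\alpha)]$. By (4.9), the event $s<m$ has probability at most $\delta/(1-\alpha)$. Hence $\Psi_0\le W(\bar x,(0,m))+p\mu\delta/(1-\alpha)^2$. □

Translating profits back into costs gives the discounted comparison.

**Theorem 6.** *In the model of §3, let Assumption 1 and (4.9) hold.*

(a) *$V_\alpha\ge V_\alpha^m-2p\mu\delta/(1-\alpha)^2$.*

(b) *At every base-stock level, the expected discounted lost sales are at least those of the constant system minus $2\mu\delta/(1-\alpha)^2$.*

*In particular, both comparisons hold without an error term if $E[\alpha^{L(n)}\mid\mathcal H_{n-1}]\le\alpha^m$ for all $n$.*

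## 5. Long-Run Average Results

For average costs, condition (4.9) gives way to a condition on the mean.

**Assumption 2.** *There is a constant $B<\infty$ such that, almost surely and for all $n$,*
$$E[L(n)\mid\mathcal H_{n-1}]\ge m\qquad\text{and}\qquad E[L(n)^2\mid\mathcal H_{n-1}]\le B.$$

For integers $j\ge0$, we have
$$1-(1-\alpha)j\ \le\ \alpha^j\ \le\ 1-(1-\alpha)j+\tfrac12(1-\alpha)^2j^2.$$
So Assumption 2 implies (4.9) for every $\alpha$, with
$$\delta=\tfrac12(1-\alpha)^2B\alpha^{-m}.\tag{5.11}$$
The error terms in Theorem 6 then remain bounded as $\alpha\uparrow1$.

We use the standard Abelian inequality for nonnegative sequences,
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}c_n\ \ge\ \limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_{n\ge0}\alpha^nc_n.\tag{5.12}$$
We also need a bound in the opposite direction for the constant system. Vanishing-discount results of this kind are known (Huh et al. 2011). We include a short proof for completeness.

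**Lemma 7.** $\liminf_{\alpha\uparrow1}(1-\alpha)V_\alpha^m\ge C^m$.

**Proof.** Choose an integer $w\ge4p/h$. Then choose $M$ such that the total demand of $m+w$ periods is at most $M$ with probability at least $1/2$. Let $\alpha$ satisfy $\alpha^w\ge1/2$, and take a policy for the constant system with discounted cost at most $V_\alpha^m+1$.

Delete every unit that has more than $M$ unsold units ahead of it when this policy orders it. Suppose such a unit is ordered in period $n$. With conditional probability at least $1/2$, it is held for at least $w$ periods after it arrives. Its conditional expected earnings are therefore at most $\alpha^{n+m}(p-hw/4)\le0$. By Lemma 1(c), the retained units are sold no later than before. The modified policy thus costs no more than the original one, and its inventory position never exceeds $M$.

Run the modified policy for an independent number $N$ of periods, where $P(N>n)=\alpha^n$. The expected undiscounted cost of this run is at most $V_\alpha^m+1$. Then order nothing until the system is empty, and start again.

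The emptying phase has finite expected length. Its expected cost is at most a constant $K$ that does not depend on $\alpha$, since at most $M$ units remain and all of them arrive within $m$ periods. A cycle lasts at least $1/(1-\alpha)$ periods on average. The renewal-reward theorem gives $C^m\le(1-\alpha)(V_\alpha^m+1+K)$. □

Our first main result covers all policies.

**Theorem 8.** *In the model of §3, with i.i.d. demands and exogenous supply, Assumptions 1 and 2 imply $C\ge C^m$.*

**Proof.** By Theorem 6(a) and (5.11), every policy has discounted cost at least $V_\alpha^m-p\mu B\alpha^{-m}$. Multiply by $1-\alpha$, and apply (5.12) and Lemma 7. □

Our second main result compares the two systems at a common base-stock level. It allows the three-term cost of Janakiraman and Roundy (2004), which includes a charge on the inventory position.

**Theorem 9.** *In the model of §3, let Assumptions 1 and 2 hold with $E[L(n)\mid\mathcal H_{n-1}]=m$ for all $n$. For every base-stock level $S\ge0$ and all $h_1,h_2,p\ge0$, the average cost*
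$$\limsup_{N\to\infty}\frac1NE\sum_{n<N}(h_1\pi_n+h_2i_n+pl_n)$$
*is at least its value in the constant system.*

**Proof.** In the constant system, cumulative sales satisfy $Y_t=\min(Y_{t-1}+D_t,S+Y_{t-m-1})$, with $Y_t=0$ for $t<0$. The sequence $Y_{N+t}-Y_{N-1}$ satisfies the same recursion with shifted demands and nonpositive initial values. Hence $EY_{N-1}$ is subadditive in $N$, and $EY_{N-1}/N$ converges to a limit $\bar y$. Because $i_n=S-(y_{n-m}+\cdots+y_n)$ for $n\ge m$, the average cost of the constant system is $c(\bar y)$, where
$$c(y)=h_1(S-y)+h_2\big(S-(m+1)y\big)+p(\mu-y).$$

In the random system, put $a_\alpha=(1-\alpha)E\sum_n\alpha^ny_n$. Theorem 6(b) and (5.11) give $\limsup_{\alpha\uparrow1}a_\alpha\le\bar y$. The stock left over satisfies
$$i_n=S-\sum_{k\le n}y_k1\{R_{k+1}>n\}.$$
The term $y_k$ appears in $L(k+1)+1$ consecutive periods, beginning with period $k$. It is $\mathcal F_{k+1}$-measurable, and $E[L(k+1)\mid\mathcal F_{k+1}]=m$. Therefore
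$$(1-\alpha)E\sum_{n\ge0}\alpha^ni_n\ge S-(m+1)a_\alpha.$$
So $1-\alpha$ times the discounted cost is at least $c(a_\alpha)$. Since $c$ is continuous and nonincreasing, (5.12) completes the proof. □

In Kaplan's model, $\rho_0,\rho_1,\ldots$ are i.i.d. nonnegative integers, independent of the demands. In period $n$, every outstanding order of age at least $\rho_n$ is delivered. Thus
$$R_k=\min\{n\ge k:\rho_n\le n-k\}.$$
Let the firm observe $\rho_n$ with the deliveries of period $n$. Orders then arrive in sequence, and $L(n)$ is independent of $\mathcal H_{n-1}$. Its law does not depend on $n$ and has a geometrically bounded tail. We obtain the following.

**Corollary 10.** *Let demands be i.i.d. with finite positive mean. Among all Kaplan lead-time processes with integer mean $m$, the constant lead time minimizes the optimal average cost (3.1). It also minimizes the average cost of every base-stock policy.*

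The natural next question is whether the optimal cost increases with variability within Kaplan's model. It need not.

**Example 1.** Let $D_n=1$ for all $n$, and let $h=9$ and $p=1$. For $1/5\le\gamma\le1/3$, let $\rho_n$ take values in $\{1,2,3\}$, with
$$P(\rho_n=1)=\gamma,\qquad P(\rho_n=3)=\frac{\gamma}{1-\gamma}.$$
The lead time equals $1$, $2$, or $3$ with probabilities $\gamma$, $1-2\gamma$, and $\gamma$. Its mean is $2$, its variance is $2\gamma$, and it increases with $\gamma$ in the convex order. We show that
$$C=1-\frac1{3-\gamma},\tag{5.13}$$
which is strictly *decreasing* in $\gamma$.

With $q_k=0$ for $k<0$, put
$$u_n=q_n+q_{n-1}+q_{n-2}1\{L(n-2)\ge2\}.$$
This quantity is $\mathcal F_n$-measurable, and $Eu_n=Eq_n+Eq_{n-1}+(1-\gamma)Eq_{n-2}$. The delivery in period $n+1$ is at most $u_n$. It equals $u_n$ when $\rho_n=3$ and $\rho_{n+1}=1$. That event is independent of $\mathcal F_n$ and has probability at least $\gamma^2$.

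For the upper bound, choose $q_n$ so that $u_n=1$. This is feasible because $q_{n-1}+q_{n-2}\le u_{n-1}\le1$. Every unit is then sold in the period of its arrival, and the average order rate is $1/(3-\gamma)$. The average cost is the right side of (5.13).

For the lower bound, take any policy, and let $T$ be its expected sales in periods $0,\ldots,N$. Sales through period $N-2$ come from orders placed by period $N-3$. Hence $T-2\le\sum_{k\le N-3}Eq_k$, and so $\sum_{n<N}Eu_n\ge(3-\gamma)(T-2)$. Also, $Ei_{n+1}\ge\gamma^2(Eu_n-1)^+$. The expected holding cost of periods $0,\ldots,N$ is therefore at least
$$9\gamma^2(3-\gamma)\Big(T-2-\frac N{3-\gamma}\Big)^+\ \ge\ T-2-\frac N{3-\gamma},$$
because $9\gamma^2(3-\gamma)\ge1$ on the stated interval. Adding the lost-sales cost $N+1-T$ gives at least $N-1-N/(3-\gamma)$. This proves (5.13).

Thus raising the variance from $2/5$ to $2/3$ lowers the optimal cost from $9/14$ to $5/8$. An order that has arrived early can no longer arrive together with the next two, so the firm can safely order more. The constant lead time $2$ has cost zero, in agreement with Corollary 10. □

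**Remarks.** By Theorem 8, any lower bound on $C^m$ is also a lower bound for the random system. If the conditional mean lead time is a constant that is not an integer, the theorem applies with $m$ equal to its integer part; we do not claim that this bound is sharp. Equality can occur in Theorem 9 for nonconstant lead times. With Kaplan lead times, demands in $\{0,1\}$, and $S=1$, the system regenerates at each sale, and its average cost depends on the lead time only through the mean.

## 6. Conclusion

For lost-sales systems with i.i.d. demand and linear costs, we have proved a convexity property in the delivery dates of outstanding orders. It complements the known convexity in order quantities and in the base-stock level. It implies that a constant lead time is best among exogenous noncrossing lead times with a given integer conditional mean and uniformly bounded conditional second moments. This holds for every base-stock level and for the optimal policy, whose form need not be known.

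Example 1 shows that the convex order does not rank suppliers under lost sales. Removing all variability at a fixed integer mean never hurts, but removing part of it can. Two questions remain open here: which lead-time process is best when the mean is not an integer, and which orderings of two random lead times do rank their optimal costs.

## Appendix. The Role of the Lead-Time Assumptions

We show that Theorem 8 needs both the conditioning in Assumption 2 and the absence of crossing.

Let $D_n$ equal $0$ or $1$ with equal probabilities, and take $h=1$, $p=3$, and $m=1$. Given $x_n$, the expected cost of period $n$ is $\tfrac12+|x_n-1|$. In the constant system, $x_n$ and $q_n$ are fixed before $D_n$ is seen. Given these, $x_{n+1}$ takes two equally likely values that differ by $\min(x_n,1)\ge1-|x_n-1|$. Hence
$$E|x_{n+1}-1|\ge\tfrac12\big(1-E|x_n-1|\big).$$
Averaging over $n$ gives $C^1\ge\tfrac12+\tfrac13=\tfrac56$.

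In both examples below, each lead time equals $20$ with probability $1/20$ and equals $0$ otherwise. Its mean is therefore $1$.

**Example 2.** Draw one lead time and use it for all orders. Orders do not cross, but the condition on the conditional mean fails. Keep the inventory position at $1$. The expected cost per period is $1/2$ if the lead time is $0$, and at most $3/2$ otherwise. Thus $C\le0.55<C^1$. □

**Example 3.** Let the lead times be independent, and let only deliveries be observed. Assumption 2 holds, but orders can cross. Order one unit whenever a period begins with an empty shelf, regardless of the pipeline.

Then $x_n=0$ only if $L(n)=20$, so $E(1-x_n)^+\le1/20$. The excess $e_n=(x_n-1)^+$ satisfies $e_0=0$ and
$$e_{n+1}\le(e_n-D_n)^++1\{L(n-19)=20\},$$
where the indicator is zero for $n<19$. So $e_n$ is dominated by a stationary discrete-time queue with arrival probability $1/20$ and service probability $1/2$. That queue is nonempty with probability $1/10$, and its length is then geometric with ratio $1/19$. Its mean length is $19/180$. Therefore
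$$C\le\tfrac12+\tfrac1{20}+\tfrac{19}{180}<0.66<C^1.\qquad\square$$
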